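# Load sharing and throughput collapse in bundles of channels with blocking threshold two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle of $N_c$ channels shares a Poisson stream of particles. A lone particle leaves its channel after an exponential time of rate $\mu$. A second particle blocks the channel for a time of mean $1/\mu^*$, during which the stream is divided among the channels still open. For every $N_c\ge2$ and every distribution of the blockage time, we prove that coupled channels convey more than independent ones at all intensities if and only if $\mu^*/\mu\ge1/4$. Barré, Page, Talbot and Viot had inferred this rule from small Markovian bundles. For exponential blockage times and $\mu^*/\mu<1/4$, we prove that the steady state has a first-order phase transition as $N_c\to\infty$. Below a unique critical intensity per channel $\lambda_c>2\mu^*$, a vanishing fraction of the particles is lost. Above it, a vanishing fraction of the channels is open, and the throughput per channel drops to $2\mu^*$. In this limit the best throughput of the coupled bundle is strictly less than that of independent channels, and their ratio tends to $0.8047\ldots$ as $\mu^*/\mu\to0$.

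## 1. Introduction

When one channel of a bundle clogs, the particles that it would have carried are sent to the others. This saves those particles from rejection, but it also brings the other channels closer to clogging. If blockages eventually clear, the two effects compete in the steady state, and it is not obvious whether the channels should be coupled at all.

The same competition occurs in loss networks that reroute blocked calls. Gibbens, Hunt and Kelly [1] found that the mean-field equations of such a network can have two stable equilibria, and multistability or slow mixing has since been established in several related models [2, 3, 4]. The mean-field equations do not say which equilibrium the steady state selects, and without reversibility there is in general no explicit free energy to compare [5]. For systems with Lipschitz rates, Borkar and Sundaresan [6] reduced the selection to variational problems of Freidlin–Wentzell type [7]. In a given model, this still leaves open whether there is a single transition and where it lies.

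For particulate flow, Gabrielli, Talbot and Viot [8] modelled a blockage as the simultaneous presence of $N$ particles in a channel. Barré, Page, Talbot and Viot [9] introduced a Markovian bundle of $N_c$ such channels and solved it for $N=2$ and $N_c\le4$. From these solutions, and from expansions conjectured for general $N_c$, they concluded that coupling always helps when $\mu^*/\mu>1/4$ and is harmful at high intensity when $\mu^*/\mu<1/4$. They asked whether the effect survives in non-Markovian dynamics. Their sequel [10], with constant transit and blockage times, solves the bundle only for $N=1$. Its simulations for larger $N$ and $N_c$ show an abrupt passage from free flow to almost permanent blockage, whose description is left open. To our knowledge, neither the rule for general $N_c$ nor the existence of such a transition has been proved.

In this article we treat threshold $N=2$ with exponential transit times, and obtain three results.

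- The value $1/4$ is the exact boundary for every $N_c\ge2$ and every blockage time distribution with finite mean (Theorem 4).
- For every such distribution, the steady state of a large bundle concentrates on at most three explicit points (Theorem 2).
- For exponential blockage times and $\mu^*/\mu<1/4$, a large bundle collapses discontinuously at a unique intensity, which lies strictly below the maximal throughput of one channel (Theorem 3).

The main tool is an entropy inequality. It compares the bundle with a product-form network of the classical insensitive type [11], and the blockage time distribution cancels from it. Related entropies have served as Lyapunov functions for fluid limits [2, 5, 12]. Here the inequality is applied to the finite system, and a suitable tilt turns its remainder into a perfect square. The same square gives explicit bounds on the barriers between the two phases. The remaining ingredients are standard: the Freidlin–Wentzell excursion argument [7] and monotone coupling [13].

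## 2. Model

The bundle has $n=N_c\ge2$ channels. Each is empty, occupied (one particle) or blocked (two particles), and it is called open if it is not blocked. Particles arrive as a Poisson process of intensity $\Lambda=n\lambda$. Each enters a uniformly chosen open channel, or is rejected if there is none. An occupied channel empties at rate $\mu$. A blocked channel releases both particles after a random time. These blockage times are independent, with a common distribution $G$ on $(0,\infty)$ of finite mean $1/\mu^*$. Exponential $G$ gives the model of [9].

We choose the time unit so that $\mu=1$, and write $\beta=\mu^*/\mu$. Let $k$, $m$ and $l=k-m$ be the numbers of open, empty and occupied channels. Each open channel receives the intensity $a=\Lambda/k$. Terms containing $a$ or $1/k$ are set to zero when $k=0$.

To construct the steady state, give each particle a transit time, a potential blockage time and a uniform variable that selects its channel. Feed the same particles to an infinite-server queue, with service time equal to the sum of the two times. The bundle is empty whenever this queue is empty. It therefore regenerates in cycles of mean length $\Lambda^{-1}\exp[\Lambda(1+1/\beta)]$, and has a stationary version.

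The stationary law of $(k,m)$ is continuous in $G$, in the following sense. Let $G_i\to G$ weakly, with convergent means, and couple the blockage times so that they converge almost surely. The event times in a cycle are almost surely distinct, so the time spent in each state $(k,m)$ during a cycle converges. These times are dominated by the cycle lengths, which converge almost surely and have convergent means. Hence their expectations converge too. Every $G$ is a limit of phase-type distributions in this sense [14, section III.4].

In the steady state, Little's formula and the balance of empty channels give

$$\mathbb E[al]=\beta\,\mathbb E[n-k],\qquad \mathbb E[am]=\mathbb E[l]+\mathbb E[al].\tag{1}$$

The throughput is

$$J=\Lambda\,\mathbb P(k>0)=\mathbb E[l]+2\beta\,\mathbb E[n-k].\tag{2}$$

## 3. Single channel model

Consider one channel fed at a constant intensity $a$. By (1), its probabilities of being empty, occupied and blocked are proportional to $1+1/a$, $1$ and $a/\beta$, whatever $G$ is. Its throughput is therefore the one found in [9]:

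$$j(a)=\frac{1+2a}{2+1/a+a/\beta},\qquad \frac1{j(a)}=\frac1a+\frac1{\beta(2+1/a)}.\tag{3}$$

The second expression is strictly convex in $1/a$. If $\beta\ge1/4$, then $j$ increases strictly to $2\beta$. If $\beta<1/4$, then $j$ crosses $2\beta$ at $a=\lambda_1$, reaches its maximum $j_{\max}$ at $a=\lambda_2$, and decreases strictly to $2\beta$, where

$$\lambda_1=\frac{2\beta}{1-4\beta},\qquad \lambda_2=\frac{\sqrt\beta}{1-2\sqrt\beta},\qquad j_{\max}=\frac{\sqrt\beta}{2(1-\sqrt\beta)}.\tag{4}$$

We also need the functions that describe a bundle in local equilibrium. If a fraction $s$ of the channels is open, and these are divided as for a single channel at intensity $a=\lambda/s$, then the empty fraction, the occupied fraction and the blocking rate per channel are

$$f(s)=\frac{s(\lambda+s)}{2\lambda+s},\qquad h(s)=\frac{\lambda s}{2\lambda+s},\qquad D(s)=\frac{\lambda^2}{2\lambda+s}.$$

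The ratio of release rate to blocking rate is

$$R(s)=\frac{\beta(1-s)}{D(s)}=\frac{\beta(1-s)(2\lambda+s)}{\lambda^2}.\tag{5}$$

For $s>0$, the equation $R(s)=1$ is equivalent to $j(\lambda/s)=\lambda$. Its roots are

$$s_\pm=\tfrac12-\lambda\pm\sqrt{(\tfrac12+\lambda)^2-\lambda^2/\beta}.\tag{6}$$

For $\lambda<2\beta$, only $s_+$ lies in $(0,1)$. For $\lambda>\sup j$, no root does. If $\beta<1/4$ and $2\beta<\lambda<j_{\max}$, then $0<s_-<s_+<1$, and $R>1$ exactly between the roots.

On $[0,\infty)$ one has $1/2\le f'<1$. Let $g$ be the inverse of $f$, and put $r(y)=1+g(y)/\lambda$. Then $y+y/r(y)=g(y)$. For any $y\ge0$ and $s>0$, with $a=\lambda/s$ and $r=r(y)$, it follows that

$$\Big(\frac yr-(s-y)\Big)(1+a-ar)=-\frac{(s-g(y))^2}{s}.\tag{7}$$

## 4. Multi-channel models

### 4.1. Finite $N_c$

Suppose first that $G$ is of phase type. A blockage starts in phase $\phi$ with probability $\alpha_\phi$, moves from $\phi$ to $\phi'$ at rate $t_{\phi\phi'}$, and ends at rate $\kappa_\phi$. The mean times $w_\phi>0$ that it spends in the phases satisfy

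$$\alpha_\phi+\sum_{\phi'}w_{\phi'}t_{\phi'\phi}=w_\phi\Big(\kappa_\phi+\sum_{\phi'}t_{\phi\phi'}\Big),\qquad \sum_\phi w_\phi\kappa_\phi=1.\tag{8}$$

The configuration of the labelled channels is a finite irreducible Markov chain, with stationary distribution $\pi$. We compare $\pi$ with the weight

$$\psi=k!\,\Lambda^{-k}\prod_{\text{blocked channels}}w_\phi ,$$

which is the product-form solution of the bundle without single-particle exits.

An *environment* $\omega$ consists of a tagged channel and the states of all the others. Let $k_\omega,m_\omega,a_\omega$ be the values of $k,m,a$ when the tagged channel is empty. Write $p_\omega$, $q_\omega$ and $a_\omega w_\phi v_{\omega\phi}$ for the stationary probabilities of the configurations in which the tagged channel is empty, occupied, and blocked in phase $\phi$. At fixed $\omega$, the corresponding values of $\pi/\psi$ are proportional to $p_\omega$, $q_\omega$ and $v_{\omega\phi}$. The release flux of the tagged channel is

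$$F_\omega=a_\omega\sum_\phi w_\phi\kappa_\phi v_{\omega\phi}.$$

Each level of $k$, and each level of $m$, is crossed equally often in both directions. Thus, for every $i$,

$$\sum_{k_\omega=i}(F_\omega-a_\omega q_\omega)=0,\qquad \sum_{m_\omega=i}(F_\omega+q_\omega-a_\omega p_\omega)=0.\tag{9}$$

We use the bound $u\ln(v/u)\le v-u$ and the log-sum inequality $\sum u_i\ln(v_i/u_i)\le(\sum u_i)\ln(\sum v_i/\sum u_i)$.

**Lemma 1.** *For phase-type $G$,*

$$\sum_\omega\Big[(q_\omega-a_\omega p_\omega)\ln\frac{p_\omega}{q_\omega}+F_\omega\ln\frac{a_\omega p_\omega}{F_\omega}\Big]\ge0.\tag{10}$$

*Proof.* The mean rate of change of $\ln(\pi/\psi)$ is zero. Every transition changes one channel, so, dropping the index $\omega$,

$$0=\sum_\omega\Big\{(q-ap)\ln\frac pq+a\Big[\sum_\phi\alpha_\phi q\ln\frac{v_\phi}{q}+\sum_{\phi,\phi'}w_\phi t_{\phi\phi'}v_\phi\ln\frac{v_{\phi'}}{v_\phi}\Big]+a\sum_\phi w_\phi\kappa_\phi v_\phi\ln\frac p{v_\phi}\Big\}.$$

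By (8), the middle term is at most

$$a\Big[\sum_\phi\alpha_\phi(v_\phi-q)+\sum_{\phi,\phi'}w_\phi t_{\phi\phi'}(v_{\phi'}-v_\phi)\Big]=F-aq,$$

which sums to zero by (9). The last term is at most $F\ln(ap/F)$, by the log-sum inequality and $\sum w_\phi\kappa_\phi=1$. ∎

The phases do not appear in (9) or (10). Any consequence of these relations that concerns only the law of $(k,m)$, and is preserved under limits, therefore holds for all $G$. Define

$$\bar a=\mathbb E[al]/\mathbb E[l],$$

the mean intensity seen by an occupied channel. We have $\bar a>\lambda$, because $a\ge\lambda$ and, with positive probability, one channel is occupied while another is blocked.

**Theorem 1.** *For every $n\ge2$, every $\lambda>0$ and every $G$,*

$$\frac{1+2\bar a}{2+1/\lambda+\bar a/\beta}\le\frac Jn\le j(\bar a),\tag{11}$$

$$\mathbb E\Big[\frac{(m-nf(k/n))^2}{k}\Big]\le2.\tag{12}$$

*Proof.* By the continuity established in section 2, we may take $G$ of phase type.

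Let $P_i$ and $Q_i$ be the sums of $p_\omega$ and $q_\omega$ over $k_\omega=i$, and let $a_i=\Lambda/i$. Put $P=\sum P_i=\mathbb E[m]$ and $Q=\sum Q_i=\mathbb E[l]$. At each level, apply the log-sum inequality to the three terms $q\ln(p/q)$, $ap\ln(q/p)$ and $F\ln(ap/F)$ in (10). With the first identity in (9), this gives

$$\Sigma:=\sum_i a_i(P_i-Q_i)\ln\frac{P_i}{Q_i}\le\sum_iQ_i\ln\frac{P_i}{Q_i}\le Q\ln\frac PQ .$$

The function $\Phi(u,v)=(u-v)\ln(u/v)$ is nonnegative, and it is subadditive by the log-sum inequality. Using (1) in the first line below and $a_i\ge\lambda$ in the second,

$$\Sigma\ge\Phi(\mathbb E[am],\mathbb E[al])=Q\ln(1+1/\bar a),$$

$$\Sigma\ge\lambda\Phi(P,Q)=\lambda(P-Q)\ln(P/Q).$$

The first line shows that $P/Q\ge1+1/\bar a>1$. The second then shows that $P/Q\le1+1/\lambda$. By (1) and (2),

$$\frac Jn=\frac{1+2\bar a}{1+P/Q+\bar a/\beta},$$

and (11) follows.

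For (12), put $r_i=r(i/n)$. By the second identity in (9), the sum (10) is unchanged if $p_\omega$ is replaced by $p_\omega/r_{m_\omega}$ inside both logarithms. Make this replacement, apply $u\ln(v/u)\le v-u$ to the three terms, and use $\sum F_\omega=\sum a_\omega q_\omega$. The result is

$$0\le\sum_\omega\Big(\frac{p_\omega}{r_{m_\omega}}-q_\omega\Big)(1+a_\omega-a_\omega r_{m_\omega})=\mathbb E\Big[\frac m{r_m}(1+a-ar_m)-l(1+a-ar_{m+1})\Big].$$

By (7), the right side equals

$$-\mathbb E\Big[\frac{(k-ng(m/n))^2}{k}\Big]+\mathbb E[al(r_{m+1}-r_m)].$$

The last expectation is at most $2$, since $al\le n\lambda$ and $g'\le2$. Finally, $|m-nf(k/n)|\le|ng(m/n)-k|$ because $0<f'<1$. ∎

### 4.2. $N_c\to\infty$: general blockage times

Inequality (12) says that a large bundle is close to local equilibrium at almost all times. This is enough to exclude macroscopic oscillations in the steady state, even when all blockages have the same duration.

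Let $\mathcal Z$ be the set of roots of $R=1$ in $(0,1)$, together with $0$ if $\lambda\ge2\beta$.

**Theorem 2.** *Fix $\lambda>0$ and any $G$. As $n\to\infty$, the distance from the stationary pair $(k/n,m/n)$ to the set $\{(s,f(s)):s\in\mathcal Z\}$ tends to zero in probability. In particular, $J/n\to\lambda$ if $\lambda\le2\beta$, and $J/n\to2\beta$ if $\lambda>\sup j$. If $\beta\ge1/4$, then $J/n\to\min(\lambda,2\beta)$ for all $\lambda$.*

*Proof.* Put $d=l-nh(k/n)=nf(k/n)-m$. By (12), $\mathbb E[d^2]\le2n$, so only $k/n$ remains to be located.

When $k>0$, the count $l$ rises by one at rate $am$ and falls by one at rate $(a+1)l$. Its drift is $\Lambda-(2a+1)l=-(2a+1)d$, and the drift of $l^2$ is

$$-2(2a+1)\,l\,d+\Lambda+l.$$

Both drifts vanish when $k=0$. Since $(2a+1)l\le(2\lambda+1)n$, the drift of $(l/n)^2$ has mean absolute value $O(n^{-1/2})$. Its martingale part has variance $O(t/n)$ at time $t$. Hence $l(t)/n-l(0)/n\to0$ in probability for each fixed $t$. Write $s=k(0)/n$. Since $d/n\to0$ and $h$ has a continuous inverse, also $k(t)/n-s\to0$.

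Let $Y(t)$ count the blockages that begin in $[0,t]$. Its intensity is $\Lambda l/k$. For any $\epsilon>0$, we therefore have

$$Y(t)/n=tD(s)+o(1)\quad\text{on }\{s\ge\epsilon\},\tag{13}$$

where $o(1)$ tends to zero in probability. Moreover, by conservation of particles, $2[Y(t')-Y(t)]$ is at most the number of arrivals in $(t,t']$ plus $l(t)-l(t')$. Thus, without any restriction on $s$,

$$[Y(t')-Y(t)]/n\le\lambda(t'-t)/2+o(1).\tag{14}$$

Let $\bar G(t)$ be the probability that a blockage lasts longer than $t$. Each duration is independent of the history up to its start, so

$$\mathbb E\Big|1-\frac{k(T)}n-\frac1n\int_0^T\bar G(T-t)\,dY(t)\Big|\le\lambda\int_T^\infty\bar G(t)\,dt+\sqrt{\frac{\lambda T}{n}}.$$

The first term on the right bounds the blockages begun before time $0$. The second bounds the sum of martingale differences coming from the later ones.

Since $\bar G$ is monotone, the integral against $dY$ can be bracketed by Riemann sums, to which (13) and (14) apply. Let $n\to\infty$ and then $T\to\infty$. We obtain $1-s=D(s)/\beta+o(1)$ on $\{s\ge\epsilon\}$, and $1-s\le\lambda/(2\beta)+o(1)$ in all cases. The first relation is $R(s)=1+o(1)$. The second keeps $s$ away from $0$ when $\lambda<2\beta$. This proves the concentration.

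By (2), the throughput per channel associated with $(s,f(s))$ is $h(s)+2\beta(1-s)$. This equals $h+2D=\lambda$ at a root of $R=1$, and $2\beta$ at $s=0$. ∎

### 4.3. $N_c\to\infty$: exponential blockage times

For $\beta<1/4$, Theorem 2 leaves three candidates in the window $2\beta<\lambda<j_{\max}$. In the Markovian bundle we can decide between them.

**Theorem 3.** *Let $G$ be exponential and $\beta<1/4$. There is a unique $\lambda_c$, with*

$$2\beta<\lambda_c<j_{\max},$$

*such that in the steady state, as $n\to\infty$ with $\lambda$ fixed:*

- *if $\lambda<\lambda_c$, then $k/n\to s_+$ in probability and $J/n\to\lambda$;*
- *if $\lambda>\lambda_c$, then $k/n\to0$ in probability and $J/n\to2\beta$.*

*Moreover, if $\sigma_c=0.7968\ldots$ is the positive root of $1-\sigma=e^{-2\sigma}$, then*

$$\lim_{\beta\to0}\frac{\lambda_c}{j_{\max}}=2\sqrt{\sigma_c(1-\sigma_c)}=0.8047\ldots\tag{15}$$

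We first bound the barriers between the flowing and jammed states, then show that they govern the steady state, and finally show that they can balance only once. Until the final proof, $\lambda$ lies in the window.

**Kinetic description.** The process $X=(k/n,m/n)$ lives in the triangle $\Delta=\{(s,y):0\le y\le s\le1\}$, on which we use the maximum norm. It jumps by $\xi/n$ at rate $nc_\xi(X)$, as follows, with $a=\lambda/s$.

| Event | $\xi$ | $c_\xi(s,y)$ |
|---|---|---|
| release | $(1,1)$ | $\beta(1-s)$ |
| blockage | $(-1,0)$ | $a(s-y)$ |
| entry into an empty channel | $(0,-1)$ | $ay$ |
| exit | $(0,1)$ | $s-y$ |

Write $o=(0,0)$ and $x_\pm=(s_\pm,f(s_\pm))$. The mean-field equation is $\dot x=\sum_\xi\xi c_\xi(x)$. Define

$$H(x,\theta)=\sum_\xi c_\xi(x)(e^{\theta\cdot\xi}-1),\qquad L(x,v)=\sup_\theta[\theta\cdot v-H(x,\theta)].$$

The action of an absolutely continuous path $\varphi$ avoiding $o$ is $S(\varphi)=\int L(\varphi,\dot\varphi)\,dt$. It vanishes exactly on mean-field trajectories. Near $x_\pm$ the four rates are bounded below and the jumps positively span the plane, so a displacement of size $\delta$ can be made with action $O(\delta)$.

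We use the following published result ([6, section 3.2], extending [15]). Suppose that $n$ particles jump along the edges of a finite strongly connected graph, with rates that are positive Lipschitz functions of their empirical distribution. If the initial empirical distributions converge, then the empirical process on $[0,T]$ obeys a large deviation principle in the uniform topology, with speed $n$. The rate function is good. It equals the action on absolutely continuous paths with the limiting initial point, and is infinite otherwise.

This applies to the bundle once $\lambda/s$ is replaced by $\lambda/\max(s,\eta)$, with $\eta>0$. We use it only for paths that stay away from $o$, where the replacement has no effect if $\eta$ is small.

Let $V_0^\delta$ be the infimum of the action over paths, of any finite duration, from the line $s=\delta$ to $x_+$. Let $V_1^\delta$ be the infimum from $x_+$ to that line. Both increase as $\delta\downarrow0$. Their limits $V_0$ and $V_1$ are the barriers for leaving the jammed and flowing states.

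**Bounds on the barriers.** Define the continuous function

$$W(s,y)=y\ln y+(s-y)\ln(s-y)+(1-s)\ln(1-s)-\int_0^s\ln\frac{\beta v}{\lambda}\,dv-\int_0^y\ln r(v)\,dv .$$

In the interior of $\Delta$,

$$\partial_sW=\ln\frac{a(s-y)}{\beta(1-s)},\qquad \partial_yW=\ln\frac{y}{(s-y)r(y)}.$$

Substitution into $H$ gives exactly the left side of (7), so

$$H(x,\nabla W(x))=-\frac{(s-g(y))^2}{s}\le0.\tag{16}$$

The derivative $\partial_yW$ has the sign of $g(y)-s$. Thus $W(s,\cdot)$ is minimal at $y=f(s)$, and

$$\frac{d}{ds}W(s,f(s))=-\ln R(s).\tag{17}$$

The only interior critical points of $W$ are therefore $x_\pm$. Put $I_0=(0,s_-)$ and $I_1=(s_-,s_+)$.

**Lemma 2.**

*(a) Every mean-field trajectory converges to $x_-$, converges to $x_+$, or comes arbitrarily close to $o$. The trajectory from $(s,f(s))$ comes arbitrarily close to $o$ if $s\in I_0$, and converges to $x_+$ if $s\in I_1$. In these two cases it stays at a positive distance from the line $s=s_-$.*

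*(b) For $i=0,1$,*

$$0<\int_{I_i}|\ln R|\,ds\le V_i\le\int_{I_i}\Big(|\ln R|+\frac{\lambda|R-1|}{\lambda+s}\Big)ds.\tag{18}$$

*Proof.* We first show that every path $\varphi$ on $[0,T]$ avoiding $o$ satisfies

$$S(\varphi)\ge W(\varphi(T))-W(\varphi(0)).\tag{19}$$

For interior paths, take $\theta=\nabla W$ in the definition of $L$ and use (16). In general, put $x_\epsilon=(1-\epsilon)x+\epsilon x_+$. Uniformly away from $o$, we have $c_\xi(x)\le(1+O(\epsilon))c_\xi(x_\epsilon)$ and $c_\xi(x)=c_\xi(x_\epsilon)+O(\epsilon)$. Together with (16) at $x_\epsilon$, this gives $H(x,\nabla W(x_\epsilon))\le O(\epsilon)$. Take $\theta=\nabla W(x_\epsilon)$, integrate, and let $\epsilon\to0$.

(a) By (19), $W$ does not increase along trajectories. A trajectory is interior at all positive times, because $y$, $s-y$ and $1-s$ evolve as the probabilities of an irreducible three-state chain with time-dependent rates. In the interior,

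$$\dot W=\sum_\xi c_\xi\,\xi\cdot\nabla W\le H(x,\nabla W)\le0,$$

and the first inequality is strict unless $\nabla W=0$. By LaSalle's principle, a trajectory that stays away from $o$ converges to $x_-$ or $x_+$.

If $s\in I_0\cup I_1$, then (17) gives $W(s,f(s))<W(x_-)$, and $W(x_-)$ is the minimum of $W$ on the line $s=s_-$. The trajectory cannot approach that line, and the remaining assertions follow.

(b) A path admitted in the definition of $V_0^\delta$ or $V_1^\delta$ crosses the line $s=s_-$. By (19), $V_0\ge W(x_-)-W(o)$ and $V_1\ge W(x_-)-W(x_+)$. By (17), these are the stated lower bounds.

For the upper bounds, let $\ell(u,c)=u\ln(u/c)-u+c$. Whenever $v=\sum\xi u_\xi$ with $u_\xi\ge0$, one has $L(x,v)\le\sum\ell(u_\xi,c_\xi)$. On the curve $y=f(s)$, the rates in the order of the table are $RD$, $D$, $D+h$ and $h$. Choose instead the fluxes

$$D,\qquad RD,\qquad D+h-f'(s)\dot s,\qquad h,\qquad\text{where }\dot s=(1-R)D .$$

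They are nonnegative, they keep the path on the curve, and they move it towards $s_-$ in both intervals. The first two cost $D(R-1)\ln R=|\dot s|\,|\ln R|$ per unit time. Since $\ell(u,c)\le(u-c)^2/c$, the third costs at most

$$\frac{\dot s^2}{D+h}=|\dot s|\,\frac{\lambda|R-1|}{\lambda+s}.$$

Follow this path from $s=\delta$, or from close to $x_+$, until it is close to $x_-$. Step across $x_-$ and continue along the trajectory given by (a). The short connecting steps have arbitrarily small action, which proves (18). ∎

**Weights of the phases.** Let $z_\pm$ be states of the chain nearest to $x_\pm$, and let $\tau_z$ be the hitting time of $z$. Let $\gamma(z,z')$ be the probability, starting from $z$, of reaching $z'$ before returning to $z$. The total jump rate $\nu(z)$ lies between two positive multiples of $n$. Below, $C$ denotes constants independent of $n$ and $\delta$, and $\pi$ is the stationary law of $X$.

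Passages from $z$ to $z'$ alternate with passages back, and the mean number of departures from $z$ before time $T$ is at most $CnT$. Hence

$$\pi(z)\nu(z)\gamma(z,z')=\pi(z')\nu(z')\gamma(z',z),\tag{20}$$

$$\mathbb P_z(\tau_{z'}\le T)\le CnT\,\gamma(z,z').\tag{21}$$

For small $\delta$, let $B_0,B_-,B_+$ be the open balls of radius $\delta$ about $o,x_-,x_+$. Let $K$ be the complement of their union in $\Delta$. We need two facts.

*Local moves.* Let $z$ be one of $o,z_-,z_+$, and let $z'$ be another state within $3\delta$ of it. With probability at least $e^{-C\delta n}$, the chain goes from either state to the other in time at most $1$, in $O(\delta n)$ jumps, and without repeating a state.

Near $x_\pm$ this holds because each of the four jumps has probability bounded below. A state with counts $(k,m)$ near $o$ leads to $o$ by $k+m$ consecutive arrivals. It is reached from $o$ by $k$ releases followed by $k-m$ entries into empty channels, which has probability at least $c^{2k}k!/k^k\ge(c^2/e)^k$ for some $c>0$. In each case, given the jumps, the mean duration is $O(\delta)$.

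*Leaving $K$.* By Lemma 2(a) and compactness, there is a time $T_0$ by which every trajectory started in $K$ has entered one of the balls. Apply the large deviation upper bound along convergent sequences of initial points. For some $c_\delta>0$ and all large $n$, it gives

$$\sup_{z\in K}\mathbb P_z(X\text{ stays in }K\text{ until }T_0)\le e^{-c_\delta n}.\tag{22}$$

**Lemma 3.** *As $n\to\infty$,*

$$\gamma(o,z_+)=e^{-nV_0+o(n)},\qquad \gamma(z_+,o)=e^{-nV_1+o(n)},$$

$$\gamma(o,z_-)\le e^{-nV_0+o(n)},\qquad \gamma(z_-,o)=e^{o(n)}.$$

*For each $\epsilon>0$ there is also a fixed $T$ such that, for large $n$,*

$$\mathbb P_o(\tau_{z_+}\le T)\ge e^{-n(V_0+\epsilon)},\qquad \mathbb P_{z_+}(\tau_o\le T)\ge e^{-n(V_1+\epsilon)}.\tag{23}$$

*Proof.* We begin with the lower bounds. Choose a path from the line $s=\delta$ to $x_+$ with action at most $V_0+\delta$. From $o$, make a local move to a state nearest its start. Follow the path in a tube narrow enough to avoid $o$, and finish with a local move to $z_+$. By the large deviation lower bound, this succeeds in bounded time with probability at least $e^{-n(V_0+C\delta)}$.

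For the passage from $z_+$ to $o$, do the same with a nearly optimal path for $V_1^\delta$, keeping only the part after its last visit to $\overline{B_+}$. For the passage from $z_-$ to $o$, use the trajectory from $(s_--\delta,f(s_--\delta))$, whose action is zero. Since $\delta$ is arbitrary, all the lower bounds follow, including (23).

For the upper bounds, iterate (22) to find $T$ such that staying in $K$ until time $T$ has probability at most $e^{-n(V_0+V_1)}$. An excursion from $o$ that reaches $z_-$ or $z_+$ must at some point jump from $B_0$ into $K$ and then leave $K$ through $B_-\cup B_+$. The mean number of jumps out of $B_0$ in one excursion is at most $e^{C\delta n}$, because each return to $B_0$ gives a chance to end the excursion by a local move.

Each such jump lands within $1/n$ of the line $s=\delta$. By Lemma 2(a), a path from this line to $\overline{B_-}\cup\overline{B_+}$ can be continued to $x_+$ with extra action $O(\delta)$. Its own action is thus at least $V_0^\delta-C\delta$. The large deviation upper bound on $[0,T]$ now gives

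$$\gamma(o,z_\pm)\le e^{C\delta n}\big(e^{-n(V_0^\delta-C\delta)+o(n)}+e^{-n(V_0+V_1)}\big).$$

Likewise, an excursion from $z_+$ that reaches $o$ must cross $K$ from $B_+$ to $B_-\cup B_0$. The mean number of attempts is at most $e^{C\delta n}$. A crossing path can be completed, with extra action $O(\delta)$, to a path from $x_+$ to the line $s=\delta$. Hence $\gamma(z_+,o)$ obeys the same bound with $V_1^\delta$ in place of $V_0^\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Uniqueness of the transition.** The barriers are not known exactly. However, comparing bundles of different sizes shows that their difference is strictly monotone.

**Lemma 4.** *On $(2\beta,j_{\max})$, the function $V_1(\lambda)$ is nonincreasing and $V_0(\lambda)/\lambda$ is nondecreasing. Hence $V_1-V_0$ is strictly decreasing.*

*Proof.* Order the states of a channel as blocked $<$ occupied $<$ empty. Since $\beta<1$, exits and releases can be generated by two clocks per channel. The first has rate $\beta$ and empties the channel whatever its state. The second has rate $1-\beta$ and empties it only if it is occupied. Both operations preserve the order.

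Consider a second, primed bundle with $n'\le n$, $\Lambda'\ge\Lambda$, and initial counts $k'\le k$, $m'\le m$. Label the channels so that each primed channel is below its unprimed partner, and give partners the same clocks. While this order holds and $k'>0$, we have $\Lambda'/k'\ge\Lambda/k$. If two partners are in the same open state, every arrival to the unprimed one can therefore be matched by an arrival to the primed one. If their states differ, one arrival cannot reverse their order. Thus the bundles can be coupled so that

$$k'(t)\le k(t),\qquad m'(t)\le m(t)\qquad\text{for all }t.\tag{24}$$

Now let $\lambda<\lambda'$, with primes denoting quantities at $\lambda'$.

First take $n'=n$. At fixed $s$, both $R$ and $f$ decrease with $\lambda$, so both coordinates of $x_+$ exceed those of $x'_+$. Start the bundles at $z_+$ and $z'_+$. By (24), the primed bundle reaches $o$ no later than the other. Then (23), (21) and Lemma 3 give $V_1'\le V_1$.

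Next take $n'=\lceil n\lambda/\lambda'\rceil$, and start both bundles fully blocked. By (23), with probability at least $e^{-n'(V_0'+\epsilon)}$ the primed bundle reaches $z'_+$ by a fixed time $T$. At that moment $X\ge\zeta_n$ componentwise, where

$$\zeta_n=(n'/n)z'_+\longrightarrow\zeta=(\lambda/\lambda')x'_+ .$$

Observe that

$$f(\lambda u)=\frac{\lambda u(1+u)}{2+u},\qquad R(\lambda u)=\beta\Big(\frac1\lambda-u\Big)(2+u).$$

Taking $u=s'_+/\lambda'$ shows that $\zeta=(s,f(s))$ with $R(s)>1$, that is, with $s\in I_1$.

By Lemma 2(a), if $\delta$ is small, the chain started at $\zeta_n$ remains in $\{s>s_-+\delta\}$ until $T_0$ with probability tending to one. By (24), applied to two copies of the unprimed bundle, this holds uniformly over all larger initial states. Such a chain avoids $B_0$ and $B_-$, so by (22) it reaches $B_+$ by time $T_0$ with probability tending to one. A local move then gives

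$$\mathbb P_o(\tau_{z_+}\le T+T_0+1)\ge\tfrac12e^{-C\delta n}e^{-n'(V_0'+\epsilon)}.$$

By (21) and Lemma 3, and since $\delta$ and $\epsilon$ are arbitrary, $V_0\le(\lambda/\lambda')V_0'$. As $V_0>0$, the function $V_0$ is strictly increasing. ∎

*Proof of Theorem 3.* By (20) and Lemma 3,

$$\frac{\pi(z_+)}{\pi(o)}=e^{n(V_1-V_0)+o(n)},\qquad \pi(z_-)\le e^{-nV_0+o(n)}.$$

By (20) and the local moves, the masses of $B_0$, $B_-$ and $B_+$ are at most $e^{C\delta n}$ times $\pi(o)$, $\pi(z_-)$ and $\pi(z_+)$ respectively. By Theorem 2, their total mass tends to one. Taking $\delta$ small, we conclude that $X\to x_+$ if $V_1>V_0$, and $X\to o$ if $V_1<V_0$.

As $\lambda\downarrow2\beta$, we have $s_-\to0$ and $s_+\to1-4\beta$. By (18), $V_0\to0$ while $V_1$ stays bounded away from zero. As $\lambda\uparrow j_{\max}$, both roots tend to $1/2-j_{\max}>0$. Then $V_1\to0$ while $V_0$ stays bounded away from zero. By Lemma 4, $V_1-V_0$ changes sign at exactly one point $\lambda_c$, strictly inside the window.

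Theorem 2 covers $\lambda<2\beta$ and $\lambda>j_{\max}$. At the two endpoints it leaves two candidates. One of them is excluded because, by (24), the stationary $k$ decreases stochastically with $\lambda$. The limits of $J/n$ follow from (2).

It remains to prove (15). Fix $\sigma\in(1/2,1)$, put $\lambda=\sqrt{\beta\sigma(1-\sigma)}$, and let $\beta\to0$. Then $\lambda$ eventually lies in the window, $s_+\to\sigma$, and

$$R(s)=\frac{(1-s)(s+2\lambda)}{\sigma(1-\sigma)}.$$

The gap between the two bounds in (18) tends to zero. Therefore

$$V_1-V_0\longrightarrow\int_0^\sigma\ln\frac{s(1-s)}{\sigma(1-\sigma)}\,ds=-2\sigma-\ln(1-\sigma).$$

This limit is positive for $\sigma>\sigma_c$ and negative for $\sigma<\sigma_c$. Thus $\lambda_c\sim\sqrt{\beta\sigma_c(1-\sigma_c)}$, whereas $j_{\max}\sim\sqrt\beta/2$. ∎

## 5. Optimized transport

We now compare the bundle with $n$ independent channels, each fed at intensity $\lambda$. As in [9], the difference in throughput is $\Delta J=J-nj(\lambda)$.

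**Coupled and independent channels at equal intensity.**

**Theorem 4.** *Let $n\ge2$, and let $G$ be any distribution on $(0,\infty)$ with mean $1/\beta$.*

- *If $\beta\ge1/4$, then $\Delta J>0$ for every $\lambda>0$.*
- *If $\beta<1/4$, then $\Delta J>0$ for $\lambda<\lambda_1$, and $\Delta J<0$ for $\lambda\ge\lambda_2$.*

*In all cases $J/n\le\sup_aj(a)$.*

*Proof.* Regard the lower bound in (11) as a function of $\bar a$. It equals $j(\lambda)$ at $\bar a=\lambda$, and it is strictly increasing when $2\beta(2+1/\lambda)>1$. This condition holds for all $\lambda$ if $\beta\ge1/4$, and for $\lambda<\lambda_1$ otherwise. Since $\bar a>\lambda$, it gives $\Delta J>0$.

If $\beta<1/4$ and $\lambda\ge\lambda_2$, the upper bound in (11) gives $J/n\le j(\bar a)<j(\lambda)$. The last assertion follows from the same upper bound. ∎

For large bundles with $\beta<1/4$, the crossover can be located exactly in two cases. If $G$ is exponential, Theorems 3 and 4 show that, at fixed $\lambda$ and for large $n$, $\Delta J$ is positive below $\max(\lambda_c,\lambda_1)$ and negative above it. If $G$ is arbitrary and $\beta\ge1/16$, then $\lambda_1\ge j_{\max}$. Theorem 2 then gives $J/n\to2\beta<j(\lambda)$ for every $\lambda>\lambda_1$, so the crossover is at $\lambda_1$.

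**Coupled and independent channels at their best intensities.** Let $G$ be exponential and $\beta<1/4$. Then

$$\lim_{n\to\infty}\ \sup_{\lambda>0}\frac Jn=\lambda_c<j_{\max}.$$

Theorem 3 gives the lower bound on this limit. For the upper bound, use $J/n\le\lambda$ when $\lambda\le\lambda_c+\epsilon$. When $\lambda\ge\lambda_c+\epsilon$, use $J/n\le2\beta+\mathbb E[k]/n$. The last term tends to zero uniformly in this range, since $\mathbb E[k]$ decreases with $\lambda$.

For long blockages, coupling a large bundle therefore gives up about $19.5\%$ of the attainable throughput. Exceeding $\lambda_c$ costs much more: the throughput is multiplied by $2\beta/\lambda_c$, which is of order $\sqrt\beta$.

**Hysteresis.** Under the same assumptions, take any $\lambda\in(2\beta,j_{\max})$ and any $\epsilon>0$. By (21) and Lemma 3, with probability tending to one, a fully blocked bundle needs a time at least $e^{n(V_0-\epsilon)}$ to reach the flowing state $z_+$. The reverse passage needs at least $e^{n(V_1-\epsilon)}$. Both barriers have the explicit positive lower bounds (18).

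## 6. Summary

We have studied bundles with blocking threshold two and exponential transit times. For any number of channels and any blockage time distribution with finite mean, load sharing helps at every intensity exactly when the mean blockage time is at most four mean transit times. It never raises the throughput per channel above the supremum for a single channel.

The same ratio separates two kinds of large bundle. For $\mu^*/\mu\ge1/4$, the limiting throughput per channel is the continuous function $\min(\lambda,2\mu^*)$. For $\mu^*/\mu<1/4$ and exponential blockage times, it equals the incoming intensity up to a unique $\lambda_c$ and then drops to $2\mu^*$.

For non-exponential blockage times, we have identified the possible states in the bistable window but not which one is selected. The behaviour exactly at $\lambda_c$, thresholds $N\ge3$, and the constant transit times of [10] also remain open.

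## References

[1] R. J. Gibbens, P. J. Hunt and F. P. Kelly, Bistability in communication networks, in *Disorder in Physical Systems* (Oxford University Press, 1990), p. 113.

[2] N. Antunes, C. Fricker, P. Robert and D. Tibi, Stochastic networks with multiple stable points, *Ann. Probab.* **36** (2008) 255.

[3] D. Martirosyan and P. Robert, The equilibrium states of large networks of Erlang queues, arXiv:1811.04763.

[4] S. Olesker-Taylor, Metastability in loss networks with dynamic alternative routing, arXiv:2008.08691.

[5] D. Tibi, Metastability in communication networks, arXiv:1002.0796.

[6] V. S. Borkar and R. Sundaresan, Asymptotics of the invariant measure in mean field models with jumps, *Stochastic Systems* **2** (2012) 322; arXiv:1107.4142.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd edn (Springer, 2012).

[8] A. Gabrielli, J. Talbot and P. Viot, Non-Markovian models of blocking in concurrent and countercurrent flows, *Phys. Rev. Lett.* **110** (2013) 170601.

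[9] C. Barré, G. Page, J. Talbot and P. Viot, Stochastic models of multi-channel particulate transport with blockage, arXiv:1803.09629.

[10] C. Barré, G. Page, J. Talbot and P. Viot, Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels, arXiv:1902.01725.

[11] F. P. Kelly, *Reversibility and Stochastic Networks* (Wiley, 1979).

[12] L. Massoulié, Structural properties of proportional fairness: stability and insensitivity, *Ann. Appl. Probab.* **17** (2007) 809.

[13] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985).

[14] S. Asmussen, *Applied Probability and Queues*, 2nd edn (Springer, 2003).

[15] C. Léonard, Large deviations for long range interacting particle systems with jumps, *Ann. Inst. H. Poincaré Probab. Statist.* **31** (1995) 289.
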